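# On the limits of recursive QR factorization of Vandermonde–Khatri–Rao matrices, with and without weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The amplitudes of $\ell$ DMD modes fitted to $m$ snapshots solve a least squares problem with Vandermonde–Khatri–Rao structure. Drmač, Mezić and Mohr compute its triangular factor by $O(\log m)$ *merges*, that is, QR factorizations of two stacked, column-scaled triangular matrices. They leave the case of weighted snapshots open. This paper bounds the number of merges in every algorithm built from this operation, with arbitrary scalings, assuming exact arithmetic and that no two modes are orthogonal.

Without weights, almost all Ritz values require $\min\{\log_2m,\sqrt{2\ell}-2\}$ merges. The order $\sqrt\ell$ is sharp: for Ritz values bounded away from the unit circle, $2\sqrt\ell+O(\log\ell)$ merges suffice for every $m$.

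With weights, a logarithmic count is impossible in general. For any distinct Ritz values, some weights require $\Omega(\nu/\log^3\nu)$ merges, where $\nu=\min\{m,\ell\}$. For almost all Ritz values and $m\ge\ell^{1+\delta}$, some weights require $\Omega_\delta(\ell)$ merges, which matches the trivial upper bound $\ell-1$. For $m\ge16\ell^2$, an example shows that a linear bound survives a small column-wise backward error.

**Key words:** dynamic mode decomposition, Khatri–Rao product, QR factorization, doubling, lower bounds, thin sets.

**AMS subject classifications:** 15A23, 65F25, 65Y20, 68Q17.

## 1. Introduction

Dynamic mode decomposition (DMD) approximates snapshots $\mathbf f_0,\dots,\mathbf f_{m-1}$ using Ritz pairs $(\lambda_j,z_j)$, $j=1,\dots,\ell$. Given weights $w_e\ge0$, the amplitudes $\alpha_j$ minimize
$$\sum_{e=0}^{m-1}w_e^2\Big\|\mathbf f_e-\sum_{j=1}^\ell z_j\alpha_j\lambda_j^e\Big\|_2^2 .$$
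Let $R$ be the nonsingular triangular QR factor of $(z_1,\dots,z_\ell)$, and put $A=R^*R$ and $\Lambda=\operatorname{diag}(\lambda_j)$. The coefficient matrix and its Gram matrix are
$$
S_w=\begin{pmatrix}w_0R\\ w_1R\Lambda\\ \vdots\\ w_{m-1}R\Lambda^{m-1}\end{pmatrix},\qquad
S_w^*S_w=A\circ B_w,\qquad (B_w)_{ij}=\sum_{e=0}^{m-1}w_e^2(\bar\lambda_i\lambda_j)^e, \tag{1.1}
$$
where $\circ$ is the entrywise product. For unit weights we write $K_m(\lambda)$, or $K_m$, in place of $B_w$.

Forming $A\circ B_w$ squares the condition number. To avoid this, Drmač, Mezić and Mohr [4, §6.2] compute the triangular factor in the unweighted case by the doubling recursion
$$T_0=R,\qquad T_v=\mathtt{qr}\begin{pmatrix}T_{v-1}\\ T_{v-1}\Lambda^{2^{v-1}}\end{pmatrix}.\tag{1.2}$$
We call such a step a merge. It costs $\Theta(\ell^3)$ flops with the kernels of [4], and at most $2\log_2m$ merges are used for general $m$. Stillfjord and Tronarp [15] use a similar recursion for finite horizon Gramians.

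The extension to weights is left open at the end of [4, §5]. One can always factor the weighted Vandermonde matrix first and then factor a Khatri–Rao product of two triangular matrices, as is done for tensor approximation in [13]. This takes $\min\{m,\ell\}-1$ merges, hence order $\ell^4$ flops when $m\ge\ell$.

We ask how far these two counts can be reduced if the order of the merges and all column scalings may be chosen freely. Comparing ranks gives only the lower bound $\log_2\min\{m,\ell\}$, and we know of no stronger one in the literature. In exact arithmetic, and for $A$ without zero entries, we prove the following.

1. **Doubling is optimal up to a threshold.** For almost all $\lambda\in\mathbb C^\ell$, the unweighted problem needs $\min\{\log_2m,\sqrt{2\ell}-2\}$ merges (Theorem 3.1).
2. **The threshold has the correct order.** For Ritz values bounded away from the unit circle, $2\sqrt\ell+O(\log\ell)$ merges give the exact factor for every $m$ (Theorem 3.5).
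3. **Worst-case weights remove nearly all of the saving.** For any distinct Ritz values, the count $\min\{m,\ell\}-1$ is optimal up to the cube of its logarithm. For almost all Ritz values and $m\ge\ell^{1+\delta}$, it is optimal up to a factor depending only on $\delta$ (Theorem 4.7).

These results concern algorithms made of merges. They do not apply to normal equations in higher precision or to randomized and iterative solvers.

Several of our tools are classical. Transcendence degree arguments for polynomial evaluation go back to Motzkin and Belaga; see [1, Chapter 5]. Here the scalings contain more parameters than the Ritz values do, so a direct count says nothing about the unweighted problem, and we use an elimination argument. The upper bound combines a sums of squares formula on the bidisk [2, 7, 10, 11] with the splitting of exponents familiar from Paterson and Stockmeyer [14].

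The closest precedent for the weighted bound is the thin set method for monotone arithmetic circuits, developed by Gashkov and Sergeev [6] from earlier work of Schnorr, Kasim-Zade and Gashkov; see also [8]. Our final counting step follows that method. Monotone circuits correspond to scalings that are multiples of powers of $\Lambda$. General scalings permit cancellation, and the new step is to show that thinness remains an obstruction.

Section 2 defines the class of algorithms. The unweighted problem is treated in §3 and the weighted problem in §4. In §5 we allow a column-wise backward error, and §6 lists the remaining gaps.

## 2. Preliminaries

### 2.1. Merge schemes

> **Algorithm 1** (merge scheme with $k$ merges)
>
> **Input:** $R$; indices $0\le a_v,b_v<v$ and diagonal matrices $D_v',D_v''$ for $v=1,\dots,k$; a diagonal matrix $D$.
>
> 1. Set $T_0=R$.
> 2. For $v=1,\dots,k$, set $T_v=\mathtt{qr}\begin{pmatrix}T_{a_v}D_v'\\ T_{b_v}D_v''\end{pmatrix}$.
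>
> **Output:** $T=T_kD$.

The scalings may be singular, and the work of finding them is not counted. Only the Gram matrices of the $T_v$ will matter, so column pivoting is allowed.

By induction $T_v^*T_v=A\circ B_v$, where $B_0$ is the matrix of ones and
$$B_v=D_v'^*B_{a_v}D_v'+D_v''^*B_{b_v}D_v''.$$
We say that the scheme *realizes* $B=D^*B_kD$. For positive semidefinite $B$, let $M(B)$ be the least number of merges in a scheme that realizes $B$.

A scheme that realizes $B_w$ returns a triangular factor of $S_w$ for every $R$. Conversely, if $A$ has no zero entry, then $A\circ B=A\circ B_w$ forces $B=B_w$. A lower bound on $M(B_w)$ therefore applies to each such $R$, even if the scheme was designed for that particular $R$.

### 2.2. Paths and elementary properties

For $k\ge1$ we absorb $D$ in the last merge. Form the directed graph on $\{0,\dots,k\}$ with two edges $a_v\to v$ and $b_v\to v$ for each $v\ge1$. Label them by the diagonals of $D_v'$ and $D_v''$, viewed as row vectors $d_v',d_v''$.

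For a path $p$ from $0$ to $k$, let $d_p$ be the entrywise product of its labels. For $k=0$ there is one path, and $d_p$ is the diagonal of $D$. There are at most $2^k$ paths, and
$$B=\sum_p d_p^*d_p .\tag{2.1}$$
In particular, the vectors $d_p$ span the row space of $B$.

**Proposition 2.1.** *Let $B$ and $B'$ be positive semidefinite.*

1. *If $B\ne0$, then $\log_2\operatorname{rank}B\le M(B)\le\operatorname{rank}B-1$.*
2. *$M(B\circ B')\le M(B)+M(B')$ and $M(B+B')\le M(B)+M(B')+1$. Diagonal congruence and passage to a principal submatrix do not increase $M$.*
3. *A scheme with $k\ge1$ that realizes $B$ can be normalized, keeping its graph, so that $|d_v'(j)|^2+|d_v''(j)|^2$ equals $1$ for $v<k$ and $B_{jj}$ for $v=k$.*
4. *The set $\{B:M(B)\le k\}$ is closed.*

*Proof.* The lower bound in (1) follows from (2.1). For the upper bound, write $B=\sum_{i=1}^ry_i^*y_i$ with $r=\operatorname{rank}B$, and merge the matrices $R\operatorname{diag}(y_i)$ one after another.

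For the product in (2), run one scheme on the output of the other. For the sum, run both on $R$ and merge their outputs. The other two claims follow by changing $D$ and by restricting the labels.

For (3), treat $v=1,\dots,k-1$ in order. Let $\gamma$ be the norm of $(d_v'(j),d_v''(j))$. Divide this pair by $\gamma$, or replace it by $(1,0)$ if $\gamma=0$. Multiply the $j$th entry of every label leaving $v$ by $\gamma$. No $d_p$ changes.

For $k\ge1$, (4) follows by compactness, since there are finitely many graphs and the normalized labels are bounded when $B$ is. For $k=0$ it is the closedness of the condition $\operatorname{rank}B\le1$. ∎

Write $\lambda^n=(\lambda_1^n,\dots,\lambda_\ell^n)$. Since $K_{2n}(\lambda)=K_n(\lambda)\circ K_2(\lambda^n)$ and $K_{2n+1}-K_{2n}$ has rank at most one, we recover the counts of [4]:
$$M(K_{2^r})\le r,\qquad M(K_m)\le2\lfloor\log_2m\rfloor.\tag{2.2}$$

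**Lemma 2.2.** *For each fixed $j$, the numbers $d_p(j)$ generate a field of transcendence degree at most $k+1$ over $\mathbb Q$.*

*Proof.* This is clear for $k=0$. Otherwise the incidence vectors of the paths lie in $\mathbb Q^{2k}$ and satisfy flow conservation at $1,\dots,k-1$. These $k-1$ equations are independent, because an edge entering $v$ occurs in the equation at $v$ and in no later one. Thus any $k+2$ incidence vectors satisfy a nontrivial integer relation. If the corresponding $d_p(j)$ are nonzero, they satisfy a nontrivial relation $\prod_p d_p(j)^{n_p}=1$, and so are algebraically dependent. ∎

**Remark 2.3.** Nothing is gained by allowing arbitrary nonsingular right multipliers, provided that they are independent of $R$ and the scheme is correct for all $R$. This covers the block diagonal multipliers used for real data in [4, §6.4].

Indeed, the path products $G_p$ then satisfy $\sum_pG_p^*AG_p=A\circ B$ for all $A\succeq0$. Taking $A=e_ie_i^*$ shows that every $G_p$ is diagonal. Discard the vertices that do not lead to $k$. For $v<k$ let $G_v$ be the product along one fixed path from $0$ to $v$, and put $G_k=I$. Replace the multiplier $G$ on each edge $u\to v$ by $G_uGG_v^{-1}$. The path products are unchanged. Each new multiplier is a path product or a quotient of two of them, so it is diagonal.

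## 3. The unweighted problem

### 3.1. Optimality of doubling

Let $\tau$ be the transcendence degree of $\mathbb Q(\lambda_1,\bar\lambda_1,\dots,\lambda_\ell,\bar\lambda_\ell)$ over $\mathbb Q$. For almost all $\lambda\in\mathbb C^\ell$ we have $\tau=2\ell$. For almost all real tuples, unimodular tuples, or tuples of conjugate pairs, we have $\tau=\ell$.

**Theorem 3.1.** *For every $\lambda$ and every $m\ge1$,*
$$M(K_m(\lambda))\ge\min\{\log_2m,\ \sqrt\tau-2\}.$$

*Proof.* Suppose that a scheme with $k<\log_2m$ merges realizes $K_m$. It has fewer than $m$ paths. Put $t=k+2$; we must show that $\tau\le t^2$.

Let $\xi_j$ be the tuple consisting of $\lambda_j$ and all $d_p(j)$. Write $\operatorname{td}(\xi/F)$ for the transcendence degree of $F(\xi)$ over $F$. By Lemma 2.2, $\operatorname{td}(\xi_j/\mathbb Q)\le t$.

Let $F\subset\mathbb C$ be an algebraically closed field invariant under conjugation. We claim that if $\lambda_i,\lambda_j\notin F$, where $i=j$ is allowed, then
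$$\operatorname{td}\big(\xi_j/F(\bar\xi_i)\big)\le\operatorname{td}(\xi_j/F)-1.\tag{3.1}$$
Otherwise $F(\xi_j)$ and $F(\bar\xi_i)$ are algebraically independent over $F$. Algebraically independent extensions of an algebraically closed field are linearly disjoint [12, Chapter VIII, §4].

Since $\lambda_j$ is transcendental over $F$, we can extend $1,\lambda_j,\dots,\lambda_j^{m-1}$ to an $F$-basis of $F(\xi_j)$. By linear disjointness, this basis stays linearly independent over $F(\bar\xi_i)$. Expand each $d_p(j)$ in it and compare coefficients in
$$\sum_p\overline{d_p(i)}\,d_p(j)=\sum_{e=0}^{m-1}\bar\lambda_i^{\,e}\lambda_j^e .$$
It follows that $1,\bar\lambda_i,\dots,\bar\lambda_i^{m-1}$ lie in the $F$-span of the numbers $\overline{d_p(i)}$. These $m$ powers are linearly independent over $F$, and there are fewer than $m$ paths. This contradiction proves (3.1).

We now build algebraically closed, conjugation invariant fields $F_0\subset F_1\subset\cdots$ such that
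$$\lambda_j\notin F_r\quad\Longrightarrow\quad\operatorname{td}(\xi_j/F_r)\le t-r.\tag{3.2}$$
Let $F_0$ be the field of algebraic numbers. Stop if $F_r$ contains all the $\lambda_j$. Otherwise choose $\lambda_i\notin F_r$; then $r\le t-1$ by (3.2). Let $F_{r+1}$ be the algebraic closure of $F_r(\xi_i,\bar\xi_i)$ in $\mathbb C$.

Inequality (3.1) gives (3.2) for $r+1$. Applied with $j=i$, it also gives
$$\operatorname{td}(F_{r+1}/F_r)=\operatorname{td}(\bar\xi_i/F_r)+\operatorname{td}\big(\xi_i/F_r(\bar\xi_i)\big)\le2(t-r)-1 .$$
The last field contains every $\lambda_j$ and $\bar\lambda_j$. Hence
$$\tau\le\sum_{r=0}^{t-1}\big(2(t-r)-1\big)=t^2.\qquad∎$$

**Example 3.2.** If $m=2^r$ and $\tau>(r+1)^2$, then $M(K_m)=r$, so (1.2) is exactly optimal. For $m=1024$ this holds for almost all choices of $\ell\ge61$ Ritz values. At $\ell=61$, the rank bound accounts for only six of the ten merges.

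### 3.2. A scheme whose length does not depend on $m$

Beyond the threshold of Theorem 3.1, doubling can be beaten. We use the following formula of Cole and Wermer [2]. For this form, with the stated number of squares, see [9, Theorem 2.11] and [7, 10, 11].

**Theorem 3.3** (sums of squares on the bidisk). *Let $q(z_1,z_2)$ have degree at most $n$ in each variable and no zeros with $|z_1|,|z_2|\le1$. Put $\tilde q(z_1,z_2)=(z_1z_2)^n\overline{q(1/\bar z_1,1/\bar z_2)}$. Then there are polynomials $\phi_a,\psi_a$ such that*
$$|q|^2-|\tilde q|^2=(1-|z_1|^2)\sum_{a=1}^n|\phi_a|^2+(1-|z_2|^2)\sum_{a=1}^n|\psi_a|^2 .$$

We first treat nodes far from the unit circle. On these nodes we replace a high power of $z$ by a Blaschke product of degree about $\ell$. We then view that product as a function of $z$ and $z^s$, with $s$ about $\sqrt\ell$.

**Lemma 3.4.** *Suppose that each $\mu_j$ satisfies $|\mu_j|\le1/(4\ell)$ or $|\mu_j|\ge4\ell$. Then $M(K_n(\mu))\le2\sqrt\ell+\log_2(4\ell)$ for every $n\ge1$.*

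*Proof.* Let $s=\lfloor\sqrt\ell\rfloor+1$ and $L=s^2-1\ge\ell$. Since $s\le2\sqrt\ell$, it suffices to prove the bound $2(s-1)+2\log_2s$. For $n<L$ this follows from (2.2) and $\log_2s\le s-1$. Assume $n\ge L$.

*Step 1: interpolation.* Let $\|\cdot\|_1$ be the sum of the moduli of the coefficients. Put $\zeta_j=\mu_j$ if $|\mu_j|<1$, and $\zeta_j=1/\bar\mu_j$ otherwise. Write
$$\chi(z)=z^{L-\ell}\prod_{j=1}^\ell(z-\zeta_j)=z^L-\sigma(z),\qquad \epsilon:=\|\sigma\|_1\le\Big(1+\frac1{4\ell}\Big)^\ell-1<\frac13 .$$
Let $\operatorname{rem}$ denote the remainder modulo $\chi$. We have $\operatorname{rem}(z^L)=\sigma$, and $\|\operatorname{rem}(zf)\|_1\le\|f\|_1$ if $\deg f<L$. Therefore $\|\operatorname{rem}(z^nh)\|_1\le\epsilon\|h\|_1$ for every polynomial $h$.

On polynomials of degree at most $L$, put $h^\#(z)=z^L\overline{h(1/\bar z)}$. This is an isometric involution, so
$$h\longmapsto\big(\chi+\operatorname{rem}(z^nh)\big)^\#$$
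is a contraction. Let $h$ be its fixed point. Then $\chi$ divides $g:=h^\#-z^nh$. Moreover $\|h-1\|_1=\|h^\#-z^L\|_1\le\epsilon+\epsilon\|h\|_1$, and hence
$$\|h-1\|_1\le\frac{2\epsilon}{1-\epsilon}<1.\tag{3.3}$$

Since $z^{L+n}\overline{g(1/\bar z)}=-g(z)$, the nonzero roots of $g$ are symmetric in the unit circle, with multiplicities. Thus $g(\mu_j)=0$ for all $j$. If $\bar\mu_i\mu_j=1$, then $i\ne j$ and $\zeta_i=\zeta_j$, so $\mu_j$ is a multiple root of $g$.

Finally, $h(\mu_j)\ne0$. For $|\mu_j|<1$ this follows from (3.3). For $|\mu_j|>1$ it follows from $\mu_j^nh(\mu_j)=h^\#(\mu_j)=\mu_j^L\overline{h(\zeta_j)}\ne0$.

*Step 2: two variables.* Write $h=\sum_e h_ez^e$ and set
$$q(z_1,z_2)=\sum_{a,b=0}^{s-1}h_{a+sb}z_1^az_2^b .$$
By (3.3), $q$ has no zeros on the closed bidisk. With the reflection taken in degree $s-1$, we have $q(z,z^s)=h(z)$ and $\tilde q(z,z^s)=h^\#(z)$.

Apply Theorem 3.3, substitute $(z_1,z_2)=(z,z^s)$ and polarize. With $k_s(x,y)=\sum_{e<s}(\bar xy)^e$, this gives
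$$\overline{h(x)}h(y)-\overline{h^\#(x)}h^\#(y)=(1-\bar xy)H(x,y),$$
where, for certain univariate polynomials $\phi_a,\psi_a$,
$$H(x,y)=\sum_{a=1}^{s-1}\overline{\phi_a(x)}\phi_a(y)+k_s(x,y)\sum_{a=1}^{s-1}\overline{\psi_a(x)}\psi_a(y).$$

*Step 3: evaluation.* Fix $x=\mu_i$. Then $h^\#(x)=x^nh(x)$, and so, as polynomials in $y$,
$$(1-\bar xy)\big[\overline{h(x)}h(y)k_n(x,y)-H(x,y)\big]=\overline{h^\#(x)}\,g(y).$$
The bracket vanishes at $y=\mu_j$. This includes the case $\bar\mu_i\mu_j=1$, where $g$ has a multiple root. With the nonsingular matrix $\Delta=\operatorname{diag}(h(\mu_j))$, we obtain
$$\Delta^*K_n(\mu)\Delta=P_1+K_s(\mu)\circ P_2,$$
where $P_1,P_2$ are positive semidefinite of rank at most $s-1$. Proposition 2.1 and (2.2) give $M(K_n(\mu))\le2(s-2)+1+2\log_2s$. ∎

**Theorem 3.5.** *Let $0<\rho<1$, and suppose that each $\lambda_j$ satisfies $|\lambda_j|\le\rho$ or $|\lambda_j|\ge1/\rho$. Then, for every $m$,*
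$$M(K_m(\lambda))\le2\sqrt\ell+4\log_2\frac{4\ell}{1-\rho}.$$

*Proof.* Let $N=2^r$ be the least power of two with $N\ge\ln(4\ell)/(1-\rho)$. Then $\rho^N\le1/(4\ell)$ and $2\le N\le4\ell/(1-\rho)$. Write $m=nN+m_0$ with $0\le m_0<N$. With the convention $K_0=0$,
$$K_m(\lambda)=K_{m_0}(\lambda)+(\Lambda^{m_0})^*\big(K_N(\lambda)\circ K_n(\lambda^N)\big)\Lambda^{m_0}.$$
Lemma 3.4 applies to $\mu=\lambda^N$. The remaining operations take at most $2(r-1)+1+r<3r$ merges. ∎

Together with (2.2), the two theorems determine the order of $M(K_m)$.

**Corollary 3.6.** *Let $\ell\ge2$. For almost all $\lambda$ satisfying the hypothesis of Theorem 3.5 with $\rho=1-2^{-\sqrt\ell}$, and for all $m\ge2$,*
$$M(K_m(\lambda))=\Theta\big(\min\{\log m,\sqrt\ell\}\big),$$
*with absolute constants.*

The purpose of Theorem 3.5 is to show sharpness. It improves on doubling only for very large $m$, and we make no claim about computing its scalings accurately.

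## 4. The weighted problem

Forgetting factors and time windows, the two uses of weights suggested in [4, §3.1], are compatible with doubling. If the weights are geometric on each of $r$ intervals that partition the indices, then $M(B_w)\le r(2\log_2m+1)$, by (2.2) applied to rescaled nodes. General weights behave differently.

### 4.1. What parameter counting gives

**Proposition 4.1.** *If the $\ell^2$ numbers $\bar\lambda_i\lambda_j$ are distinct, then $M(B_w)\ge\frac12\min\{\ell,\lfloor\sqrt m\rfloor\}-1$ for almost all $w$.*

*Proof.* By passing to a principal submatrix, we may assume $\ell^2\le m$. The entries of $B_w$ are then linearly independent linear forms in the $w_e^2$, since their coefficients form a Vandermonde matrix with distinct nodes. For almost all $w$, the $w_e^2$ are algebraically independent over $\mathbb Q(\lambda,\bar\lambda)$, and hence so are these $\ell^2$ entries. If $k$ merges realize $B_w$, then (2.1) and Lemma 2.2 give $\ell^2\le2\ell(k+1)$. ∎

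This argument cannot pass $\sqrt m$. To go further, we use the fact that every $d_p$ lies in the row space of $B_w$.

### 4.2. Weights with thin support

Let $s,t\ge2$. A set $E\subset\mathbb Z$ is *$(s,t)$-thin* if it contains no sumset $X+Y$ with $X,Y\subset\mathbb Z$, $|X|=s$ and $|Y|=t$. The $(2,2)$-thin sets are the Sidon sets, in which all nonzero differences are distinct.

In this subsection $E=\{e:w_e>0\}$, $n=|E|\ge1$, and $\mathcal P_E=\operatorname{span}\{z^e:e\in E\}$. We assume one of the following conditions.

- **(a)** The $\lambda_j$ take more than $2\max E$ distinct values.
- **(b)** The field $\mathbb Q(\lambda_1,\dots,\lambda_\ell)$ has transcendence degree greater than $4n$.

**Lemma 4.2.** *Assume (a) or (b). If $f_1,\dots,f_4\in\mathcal P_E$ and $f_1f_2-f_3f_4$ vanishes at every $\lambda_j$, then $f_1f_2=f_3f_4$.*

*Proof.* Under (a), compare the degree with the number of roots. Under (b), a nonzero difference would make every $\lambda_j$ algebraic over the field generated by the $4n$ coefficients of $f_1,\dots,f_4$, which is impossible. ∎

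Taking $f_1=f_2$ and $f_3=0$ shows that evaluation at the nodes is injective on $\mathcal P_E$. By (1.1), its image is the row space $\mathcal E$ of $B_w$. Thus $\dim\mathcal E=n$.

Fix a scheme with $k\ge1$ merges that realizes $B_w$. Let $U_v$ be the span of the label products along paths from $0$ to $v$, and let $U_v'$ be the corresponding span for paths from $v$ to $k$. An empty path contributes the vector of ones. By (2.1), $u\circ u'\in\mathcal E$ for all $u\in U_v$ and $u'\in U_v'$.

Since labels may have zero entries, we factor out
$$N_v=\{u\in U_v:u\circ U_v'=0\},\qquad N_v'=\{u'\in U_v':U_v\circ u'=0\},$$
and put $r_v=\dim(U_v/N_v)$ and $r_v'=\dim(U_v'/N_v')$.

**Lemma 4.3.** *Assume (a) or (b). If $E$ is $(s,t)$-thin, then every vertex satisfies $r_v<s$ or $r_v'<t$.*

*Proof.* Let $\beta(u,u')$ be the unique polynomial in $\mathcal P_E$ whose values at the nodes are $u\circ u'$. The map $\beta$ is bilinear on $U_v\times U_v'$. If it is zero, then $r_v=0$. Otherwise choose $f_0=\beta(u_0,u_0')\ne0$, and put $\phi(u)=\beta(u,u_0')$ and $\psi(u')=\beta(u_0,u')$. The identity
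$$f_0\,\beta(u,u')=\phi(u)\,\psi(u')\tag{4.1}$$
holds at the nodes. By Lemma 4.2 it holds for polynomials. It follows that $\ker\phi=N_v$ and $\ker\psi=N_v'$.

The nonzero members of an $r$-dimensional space of polynomials have exactly $r$ distinct degrees. Let $X$ and $Y$ be the sets of degrees in $\phi(U_v)$ and $\psi(U_v')$, so that $|X|=r_v$ and $|Y|=r_v'$. Taking degrees in (4.1) gives
$$X+(Y-\deg f_0)\subset E .$$
Thinness completes the proof. ∎

**Theorem 4.4.** *Suppose that the support $E$ of the weights is $(s,t)$-thin and that (a) or (b) holds. Then*
$$M(B_w)\ge\frac{|E|}{(s-1)(t-1)}-1 .$$

*Proof.* We may assume $n\ge s$. Then $B_w$ has rank at least two, so any scheme for it has $k\ge1$. We have $r_0\le1$ and $r_k=n\ge s$.

Let $H$ be the set of vertices from which there is a path to $k$ with $r_v\ge s$ at every vertex $v$ of the path. Then $k\in H$ and $0\notin H$. Exactly $2|H|$ edges end in $H$. At least $|H|-1$ of them start in $H$, because each vertex of $H\setminus\{k\}$ has a successor in $H$. So at most $|H|+1\le k+1$ edges enter $H$ from outside.

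Consider such an edge $u\to v$, with label $d$. We have $r_u<s$, since otherwise $u\in H$. We also have $r_v'<t$, by Lemma 4.3. The products $d_p$ of the paths through this edge lie in the span of the image of the bilinear map
$$U_u\times U_v'\to\mathcal E,\qquad (x,y)\mapsto x\circ d\circ y .$$
Since $d\circ y\in U_u'$ and $x\circ d\in U_v$, this map vanishes when $x\in N_u$ or $y\in N_v'$. The span therefore has dimension at most $r_ur_v'\le(s-1)(t-1)$.

Every path from $0$ to $k$ enters $H$, and the $d_p$ span $\mathcal E$. Hence $n\le(k+1)(s-1)(t-1)$. ∎

**Example 4.5.** For a Sidon support, under (a) or (b), we get $M(B_w)=|E|-1$. Merging the blocks one at a time is then exactly optimal.

Take $m=64$ and $\ell=33$ algebraically independent Ritz values. With all 64 snapshots equally weighted, six merges suffice. If only the eight snapshots with indices
$$0,\ 1,\ 4,\ 9,\ 15,\ 22,\ 32,\ 34$$
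are retained, seven merges are necessary.

### 4.3. The worst case over the weights

Sidon sets in $\{0,\dots,m-1\}$ have only $O(\sqrt m)$ elements. The usual random construction gives much denser thin sets. We include a proof with the parameters we need.

**Lemma 4.6.** *Let $4\le n\le m/4$ and $s=\lceil5\ln m/\ln(m/(2n))\rceil$. Then $\{0,\dots,m-1\}$ contains an $(s,2s^2)$-thin set with $n$ elements.*

*Proof.* Put each element in $E$ independently with probability $\varrho=2n/m$. By Chebyshev's inequality, $|E|<n$ has probability at most $2/n\le1/2$.

Suppose that $X+Y\subset E$ with $|X|=s$ and $|Y|=2s^2$. Translating in opposite directions, we may assume $\min X=0$. Then $X,Y\subset\{0,\dots,m-1\}$.

For any finite $Z\subset\mathbb Z$ we have $\sum_{y\in\mathbb Z}|(X+y)\cap Z|=s|Z|$. If $|Z|<s^2$, then fewer than $2s^2$ translates $X+y$ meet $Z$ in at least $s/2$ points. We can therefore choose $y_1,\dots,y_s\in Y$ successively so that each $X+y_i$ has more than $s/2$ points outside the earlier translates. Their union has more than $s^2/2$ points and lies in $E$.

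There are at most $m^{2s}$ choices of $(X,y_1,\dots,y_s)$, and $\varrho^s\le m^{-5}$. Thus $E$ fails to be thin with probability at most
$$m^{2s}\varrho^{s^2/2}\le m^{-s/2}<\tfrac12 .$$
Some thin $E$ therefore has at least $n$ elements, and its subsets are thin. ∎

**Theorem 4.7.** *There is an absolute constant $c>0$ with the following properties. Let $m,\ell\ge2$ and $\nu=\min\{m,\ell\}$.*

1. *For any distinct $\lambda_1,\dots,\lambda_\ell$, there is $w\in\{0,1\}^m$ such that*
$$M(B_w)\ge c\,\frac{\nu}{\ln^3\nu}.$$
2. *If $m\ge\ell$ and the $\lambda_j$ are algebraically independent over $\mathbb Q$, there is $w\in\{0,1\}^m$ such that*
$$M(B_w)\ge c\,\ell\left(\frac{\ln(2m/\ell)}{\ln m}\right)^3 .$$
*In particular, $M(B_w)\ge c\,\delta^3\ell/8$ if $m\ge\ell^{1+\delta}$ and $0<\delta\le1$.*

*Each bound also holds on a nonempty open set of strictly positive weights. For all weights, $M(B_w)\le\nu-1$.*

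*Proof.* The weights $(1,1,0,\dots,0)$ require one merge. By decreasing $c$, we may therefore assume that $\nu$ is large. We may also ignore the term $-1$ in Theorem 4.4, since $\max\{1,x-1\}\ge x/2$.

For (1), apply Lemma 4.6 with $m_0=\lfloor\nu/2\rfloor$ in place of $m$ and $n=\lfloor m_0/4\rfloor$. Then $s=O(\ln\nu)$, and (a) holds.

For (2), apply it with $n=\lfloor(\ell-1)/4\rfloor$. Then $s\le6\ln m/\ln(2m/\ell)$, and (b) holds.

In both cases let $w$ be the indicator of the resulting set. Theorem 4.4 gives $M(B_w)\ge n/(2s^3)-1$, which proves the two bounds. If $m\ge\ell^{1+\delta}$, then $\ln(2m/\ell)/\ln m\ge\delta/(1+\delta)\ge\delta/2$.

By Proposition 2.1(4), the bounds persist on a neighborhood of $w$ in $[0,\infty)^m$. The upper bound is Proposition 2.1(1). ∎

**Remark 4.8.** Suppose that $\ell^{1+\delta}\le m=o(\ell^2)$ and that the Ritz values are algebraically independent. The weighted normal equations cost $O(m\ell^2)=o(\ell^4)$ flops for all weights. Every exact merge scheme that uses the dense kernel of [4] costs $\Omega_\delta(\ell^4)$ flops on the weights of Theorem 4.7(2), if $A$ has no zero entry.

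## 5. Allowing a backward error

So far the output has been required to be exact. The accuracy guarantee in [4, §6.3] is a small column-wise backward error. For $m$ of order $\ell^2$ or larger, a covering argument shows that this relaxation does not restore a logarithmic count, even for nearly uniform weights.

**Theorem 5.1.** *Let $\ell\ge2$, $m\ge16\ell^2$ and $\eta=(6\ell)^{-3}$. There are distinct unimodular $\lambda_j$ and weights with $\frac12\le w_e^2\le\frac32$ that have the following property.*

*Let $|A_{ij}|\ge\theta\sqrt{A_{ii}A_{jj}}$ for all $i,j$, where $0<\theta\le1$. If a merge scheme, run in exact arithmetic, returns a triangular factor of $S_w+\delta S$ with*
$$\|\delta S(:,j)\|_2\le\theta\eta\,\|S_w(:,j)\|_2\qquad(j=1,\dots,\ell),$$
*then it has at least $(\ell-1)/16$ merges.*

*Proof. Step 1: a family of weights.* Choose a prime $q$ with $\ell\le q\le2\ell$. The integers $2qa+(a^2\bmod q)$, $0\le a<q$, form a Sidon set in $[0,8\ell^2)$ [5]. Take $\ell$ of them, $\sigma_1,\dots,\sigma_\ell$, and put $\lambda_j=\exp(2\pi\mathrm i\sigma_j/m)$. The numbers $\bar\lambda_i\lambda_j$, $i\ne j$, are distinct $m$th roots of unity different from $1$.

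Let $X$ be Hermitian with zero diagonal and $|\Re x_{ij}|,|\Im x_{ij}|\le1/(3\ell^2)$. Define
$$w_e^2=1+\sum_{i\ne j}x_{ij}(\bar\lambda_i\lambda_j)^{-e}.$$
These numbers lie in $[\frac12,\frac32]$, and orthogonality of characters gives $B_w=m(I+X)$.

Restrict each of the $\ell(\ell-1)$ real coordinates of $X$ to a grid of spacing $13\eta$. The grid can be chosen with at least $2/(39\ell^2\eta)\ge6\ell$ points. This gives a family $\mathcal X$ of at least $(6\ell)^{\ell(\ell-1)}$ matrices.

*Step 2: reduction to entrywise approximation.* Suppose that a scheme satisfies the accuracy requirement for these weights. Normalize the columns of $S_w$ and of $S_w+\delta S$. Corresponding unit columns differ by at most $2\theta\eta$, so the entries of the two Gram matrices differ by at most $4\theta\eta$.

Let $B'$ be the matrix realized by the scheme, scaled to unit diagonal. Dividing by $A_{ij}/\sqrt{A_{ii}A_{jj}}$ gives
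$$\max_{i,j}|B'_{ij}-(I+X)_{ij}|\le4\eta.\tag{5.1}$$
Let $k(X)$ be the least $M(B')$ over positive semidefinite $B'$ with unit diagonal that satisfy (5.1). This number does not depend on $R$. Put $k=\max_{X\in\mathcal X}k(X)$; it suffices to prove $k\ge(\ell-1)/16$. We have $k<\ell$ by Proposition 2.1(1), and $k\ge1$ because a rank one $B'$ has unimodular entries.

*Step 3: counting schemes.* For each $X\in\mathcal X$, take a scheme that attains $k(X)$. Pad it to $k$ merges and normalize it by Proposition 2.1(3). It is described by one of at most $\ell^{2k}$ graphs and by $k\ell$ points $(d_v'(j),d_v''(j))$ on the unit sphere of $\mathbb C^2$.

Round these points to a fixed $\gamma$-net of that sphere, with $\gamma=\eta/\ell$ and at most $(3/\gamma)^4$ elements. For fixed $j$, let $y_v$ be the vector of the $j$th entries of the label products over all paths from $0$ to $v$. Then $y_0=1$ and
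$$y_v=\big(d_v'(j)\,y_{a_v},\ d_v''(j)\,y_{b_v}\big).$$
Both $y_v$ and its rounded counterpart $\tilde y_v$ are unit vectors, and
$$\|y_v-\tilde y_v\|_2\le\gamma+\max\big\{\|y_{a_v}-\tilde y_{a_v}\|_2,\ \|y_{b_v}-\tilde y_{b_v}\|_2\big\}.$$
Thus $\|y_k-\tilde y_k\|_2\le k\gamma\le\eta$. By (2.1), rounding changes each entry of $B'$ by at most $2\eta$.

The rounded scheme therefore realizes $I+X$ to within $6\eta$ in every entry. Since the grid spacing is $13\eta$, distinct $X$ give distinct rounded schemes. Hence
$$(6\ell)^{\ell(\ell-1)}\le\ell^{2k}(3\ell/\eta)^{4k\ell}\le(6\ell)^{16k\ell},$$
and $k\ge(\ell-1)/16$. ∎

**Remark 5.2.** The matrices in this example are well conditioned. However, the proof uses only Gram matrices, so the bound is inherited by any larger problem that contains these $\ell$ modes. Appending a nearly repeated Ritz pair gives an arbitrarily ill-conditioned example.

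## 6. Concluding Remarks

Among exact merge schemes, the doubling algorithm of [4] is optimal for almost all Ritz values whenever $m$ is a power of two with $\log_2m\le\sqrt{2\ell}-2$. Away from the unit circle, the number of merges saturates at order $\sqrt\ell$. No scheme of this kind extends the logarithmic count to arbitrary weights. An algorithm for general weights with a cost comparable to that of [4] must therefore use other operations, as the Hadamard product formulas in [3, 4] do.

Three gaps remain.

- In the unweighted case, the constant in front of $\sqrt\ell$ lies between $\sqrt2$ and $2$, and our upper bound does not cover Ritz values on the unit circle.
- In the weighted case, a factor $\log^3\ell$ separates the bounds when $m$ is comparable to $\ell$.
- With a backward error allowed, we have proved a linear bound only for $m\ge16\ell^2$.
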